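# Instance-Optimal Utility Regret and Queue Length under Frame-Constrained Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an adversary controls the arrivals and channels of a network, but every frame of $W$ slots can be cleared in hindsight. Existing general bounds on utility regret and queue length grow polynomially in the horizon $T$ or linearly in the number of network events. We ask which property of a *given* network determines the best possible performance. The answer is the least height of a convex function that has the dual function of every event as an approximate summand. For every network that allows time sharing and sufficient adversarial background arrivals and service, this quantity determines the minimax weighted sum of regret and queue length within a factor of 4, for any number of frames.

We then treat standard wireless models, with time sharing and without background service. For a fixed number of users with bounded adversarial fading, the optimal order is $W$ on the Gaussian multiple-access channel, $W\log(T/W)$ on the Gaussian broadcast channel, and $\sqrt{WT}$ under time division. For chordal conflict graphs with finitely many rates, we determine within a factor of 4 the frame-end buffer that each link needs over an unbounded horizon. This buffer is exponential in the number of links for a star. It is factorial in the number of ports for a switch with ON/OFF links.

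## I. Introduction

Liang and Modiano [1] studied network utility maximization against an adversary whose traffic can be served within windows of $W$ slots. They proved that a weighted sum of utility regret and queue length can be forced to be $\Omega(W)$. They also showed that the Tracking Algorithm, which replays the actions that were optimal in hindsight, achieves $O(W)$.

The constant in this upper bound is proportional to $|\Omega|$, the number of possible network events. It is therefore exponential in the number of links, and infinite when a channel gain varies continuously. The bounds in [1] for the Drift-plus-Penalty algorithm do not involve $|\Omega|$, but they are of order at least $\sqrt{WT}$. Neither analysis looks at the shape of the action sets. For example, neither distinguishes an uplink from a downlink, or superposition coding from time division.

This paper investigates the following question.

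*Which property of the action sets of a given network determines how much a causal policy must lose to the oracle?*

The Tracking Algorithm keeps a separate debt for each event and repays it when that event recurs. We show that what matters is how far these debts can be pooled, and that this is a question about sums of convex functions.

### A. Main Results

We work with disjoint frames of $W$ slots and write $n=T/W$. The statements below assume that actions can be time-shared within a slot.

- We define a number $\Lambda_n$ that depends only on the action sets, the queue weights and $n$. In every network, a *Pooled Tracking Algorithm* shows that the minimax weighted sum of regret and queue length is at most $(W-1)\Lambda_n$.

- If the adversary can also add sufficient background arrivals and service, no causal policy can guarantee less than $(W-1)\Lambda_n/4$. This holds for each such network individually. It yields a necessary and sufficient condition for performance that is bounded in $T$.

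- We treat three Gaussian channels with a fixed number $N\ge2$ of users, arbitrary gains in $[0,1]$ and no background service. The optimal orders are $W$ for multiple access, $W\log n$ for broadcast, and $W\sqrt n$ for time division. The first two improve on the bounds of [1] by factors polynomial in $n$.

- For a chordal conflict graph with finitely many rates, one policy gives every link its optimal frame-end buffer within a factor of 4. With ON/OFF links, this buffer has the order of $W$ times the number of induced trees that contain the link and at least one other. An $m\times m$ switch with ON/OFF links needs at least $\lfloor W/3\rfloor((m-1)!)^2$ per queue. These buffer results concern an unbounded horizon.

Up to an additive $O(W)$ term, our upper bounds also hold under the sliding-window constraint of [1]. Our lower bounds use frames, and we do not claim them for sliding windows.

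### B. Related Work

Andrews and Zhang [2], [3] introduced tracking for a base station with adversarial rates. They showed that infinite rate sets can make stability impossible, and they obtained bounds polynomial in the number of users for finite rate sets. Neely [4] compared Drift-plus-Penalty with a frame-based lookahead policy. Lim, Jung and Andrews [5] proved that MaxWeight is stable against subcritical adversaries when nonzero rates are bounded below, and exhibited exponentially large queues for that policy. More recent work treats bandit feedback [6] and finite-time minimax bounds over classes of stochastic systems [7]. We know of no earlier bounds in the adversarial setting that are tight network by network.

The closest mathematical precedent is the theory of balancing games [8]. Bárány [9] showed that the game with a finite set of vectors and an unbounded horizon is governed by the zonotope of those vectors. Bárány and Lim [10] extended this to unbounded target sets and found an exponential threshold for $\pm1$ vectors. These results correspond to action sets that are segments. We allow arbitrary families of compact action sets, utilities and finite horizons. Our ON/OFF clique example is essentially the carpool problem of Ajtai et al. [11].

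We borrow three further ideas. Convexity of a difference $\psi-h$ is the condition known as relative smoothness [12]. Extracting a regularizer from the value of a game is in the spirit of the universality of mirror descent [13]. Running parallel copies of an algorithm to handle delay is due to Weinberger and Ordentlich [14].

### C. Organization of this Paper

Section II gives the model. Section III presents the general lower bound and the algorithm. Section IV applies them to wireless networks, and Section V concludes. The appendices contain the full proofs of the theorems.

## II. System Model

There are $N$ queues and $T=nW$ slots, where $W\ge2$. In slot $t$ the controller observes an event $\omega_t\in\Omega$ and then chooses an action. The action produces arrivals $a(t)$, service $b(t)$ and utility $u(t)$. With the *net service* $x(t)=b(t)-a(t)$, the queues evolve as
$$Q(t+1)=[Q(t)-x(t)]^+,\qquad Q(0)=0 .$$
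Positive parts and inequalities between vectors are taken coordinatewise.

We call $(x,u)\in\mathbb R^{N+1}$ the *outcome* of an action. The outcomes available under $\omega$ form a nonempty compact set, whose convex hull is denoted by $K_\omega$. Utilities are uniformly bounded and $|x_i|\le B$. The set $\Omega$ may be infinite.

The network *allows time sharing* if, for every $(x,u)\in K_\omega$, some action under $\omega$ has an outcome at least $(x,u)$. As in [1], **NUM** is the offline problem of maximizing total utility while clearing all backlog by the end of the horizon, that is, subject to $Q(T)=0$.

### A. Adversary Model

The *frames* are the intervals $[kW,(k+1)W-1]$ for $0\le k<n$.

**Definition 1 (Frame-Constrained Dynamics).** A sequence of actions is *clearing* if its queues are empty at every multiple of $W$. A sequence of events is *frame-constrained* if it admits a clearing sequence of actions.

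### B. Performance Metrics

The *utility regret* $\mathcal R^\pi_T$ is the largest total utility of a clearing sequence minus the total utility of the policy $\pi$. When some optimal solution of NUM is clearing, this is the regret defined in [1].

Fix weights $c\in(0,\infty)^N$. Following the form of the lower bound in [1, Theorem 2], we study
$$J^*(W,T)=\inf_\pi\ \sup\ \mathbb E\big[\mathcal R^\pi_T+c\cdot Q^\pi(T)\big].$$
The infimum is over causal, possibly randomized policies. The supremum is over frame-constrained sequences fixed in advance. Our algorithms are deterministic.

## III. General Networks

Let $P=\{p:0\le p\le c\}$ be the box of queue prices. The *dual function* of an event is
$$h_\omega(p)=\max_{(x,u)\in K_\omega}\ (p\cdot x+u).$$

**Definition 2 (Cover).** Let $\epsilon\ge0$ and $\Omega'\subseteq\Omega$. A continuous, convex, nondecreasing function $\psi:P\to\mathbb R$ is an *$\epsilon$-cover* of $\Omega'$ if, for every $\omega\in\Omega'$, there is a continuous convex function $g_\omega$ with
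$$\psi-\epsilon\ \le\ h_\omega+g_\omega\ \le\ \psi\qquad\text{on }P. \tag{1}$$
Its *height* is $\psi(c)-\psi(0)$. We set
$$\Lambda_n(\Omega')=\inf\{\psi(c)-\psi(0)+n\epsilon:\ \epsilon\ge0,\ \psi\text{ an }\epsilon\text{-cover of }\Omega'\}.$$
Let $\Lambda_\infty(\Omega')$ be the infimum of the heights of $0$-covers, with $\inf\emptyset=\infty$. We omit the argument when $\Omega'=\Omega$.

A $0$-cover makes every difference $\psi-h_\omega$ convex. For support functions on the whole space, this condition says that one convex body is a Minkowski summand of another [15]. Translating $K_\omega$ adds an affine function to $h_\omega$, so uncontrolled arrivals have no effect on covers.

Two elementary covers reproduce the two known types of guarantee.

**Lemma 1.** $\Lambda_n\le\min\{2B\|c\|_1|\Omega|,\ B\|c\|_2\sqrt{Nn}\}$.

*Proof.* If $\Omega$ is finite, then $\sum_\omega\big(h_\omega(p)+B\sum_ip_i\big)$ is a $0$-cover of height at most $2B\|c\|_1|\Omega|$.

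For the second bound, take $\psi(p)=\lambda\|p\|_2^2/2$. Each $h_\omega$ is Lipschitz with constant $B\sqrt N$. For a random point $p\in P$ with mean $\bar p$ and $\mathbb E\|p-\bar p\|_2^2=\sigma^2$, we have
$$\mathbb E(\psi-h_\omega)(p)-(\psi-h_\omega)(\bar p)\ge\frac{\lambda\sigma^2}{2}-B\sqrt N\sigma\ge-\frac{NB^2}{2\lambda}.$$
Hence the convex envelope of $\psi-h_\omega$ serves as $g_\omega$, with $\epsilon=NB^2/(2\lambda)$. Optimizing $\lambda$ gives the bound. ∎

### A. Lower Bound on the Tradeoffs

The adversary in [1] offers a choice and reveals only later which option was right. The next definition isolates this ability.

**Definition 3 (Concealing Event).** Let $1\le w<W$. An event $\omega$ is *$w$-concealing* if, for every extreme point $(y,v)$ of $K_\omega$, there is a frame of events that begins with $w$ copies of $\omega$ and has two properties:

1. Starting from empty queues, the frame can be cleared with total utility at least $wv$.
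2. Under any actions, its last $W-w$ slots yield total net service at most $-wy$ and total utility at most $0$.

**Theorem 1.** If $\Omega'$ is a nonempty set of $w$-concealing events, then
$$J^*(W,nW)\ge\frac w2\,\Lambda_n(\Omega'),\qquad \sup_nJ^*(W,nW)\ge w\,\Lambda_\infty(\Omega').$$

*Proof.* Concealing frames define a repeated game with convex value functions. For every event, a function of the form $h_\omega+g$, with $g$ convex, lies between the conjugates of two consecutive value functions. Averaging these conjugates makes the errors telescope and produces a cover. Appendix A gives the details. ∎

### B. Algorithm Performance

A *reference rule* maps the $W$ events of a frame to $W$ feasible actions. The default rule returns a clearing sequence of maximum utility.

Given an $\epsilon$-cover $\psi$ of $\Omega$, normalized so that $\psi(0)=0$, define the potential
$$\Phi(z)=\max_{p\in P}\ \big(p\cdot z-\psi(p)\big).$$

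**Algorithm 1: Pooled Tracking Algorithm.** Initialize debt vectors $z_1=\dots=z_{W-1}=0\in\mathbb R^N$. In each frame, do the following.

1. In the $j$-th slot, for $j<W$, observe $\omega$ and choose $(x_j,u_j)\in K_\omega$ to minimize
$$\max_{(y,v)\in K_\omega}\ \big(\Phi(z_j-x_j+y)+v-u_j\big).$$
Take an action whose outcome is at least $(x_j,u_j)$.
2. In the last slot, all events of the frame are known. Compute the reference outcomes $(y_j,v_j)$ for $j\le W$, and take the last reference action.
3. Update $z_j\leftarrow[z_j-x_j+y_j]^+$ for all $j<W$.

Debts are indexed by position in the frame. A debt incurred under one event can thus be repaid under a different one.

**Theorem 2.** Suppose that the network allows time sharing. Let $U^{\rm ref}$ and $Q^{\rm ref}$ be the total utility and the queue vector of the reference actions, and let $U$ and $Q$ be those of Algorithm 1. For every sequence of events and every $p\in P$,
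$$U^{\rm ref}-U+p\cdot\big(Q(T)-Q^{\rm ref}(T)\big)\le(W-1)\big(\psi(p)+n\epsilon\big). \tag{2}$$
In particular, $J^*(W,T)\le(W-1)\Lambda_n$. Without time sharing, a modified algorithm satisfies (2) with $(N+2)(\psi(p)+T\epsilon)$ added to the right-hand side.

*Proof.* By (1) and the minimax theorem, each update raises the sum of potential and regret by at most $\epsilon$. The total debt bounds the excess backlog. See Appendix B. ∎

The two theorems match under a simple richness assumption. We say that a network has *background traffic of size $E$* if:

- its events are all pairs $(s,e)$, where $s$ is a network state and $e\in[-E,E]^N$;
- the only effect of $e$ is to be added to the net service;
- one idle state has $(0,0)$ as its only outcome when $e=0$.

Let $B_0$ bound the absolute net service of each queue when $e=0$. The states may describe arbitrary routing, interference and utilities.

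**Corollary 1.** In every network with time sharing and background traffic of size $E\ge2B_0$,
$$\tfrac14(W-1)\Lambda_n\le J^*(W,T)\le(W-1)\Lambda_n .$$
Moreover, $J^*$ is bounded in $T$ if and only if a $0$-cover exists. If $E\ge2B_0(W-1)$, then $\sup_TJ^*(W,T)=(W-1)\Lambda_\infty$.

*Proof.* Let $\Omega'$ consist of the events $(s,-B_0\mathbf 1)$. It has the same covers as $\Omega$, and its outcomes $(y,v)$ satisfy $-2B_0\mathbf 1\le y\le0$.

Follow $w$ copies of such an event by $W-w$ idle slots with $e=-wy/(W-w)$. This frame satisfies Definition 3, and it is allowed whenever $2B_0w\le E(W-w)$. Apply Theorems 1 and 2 with $w=\lfloor W/2\rfloor$ for the first two claims and with $w=W-1$ for the last. ∎

For one queue, the constant has a closed form. Let $\mu$ be the least measure on $(0,c)$ that dominates all the distributional second derivatives $h_\omega''$. The condition for a $0$-cover is $\psi''\ge\mu$ and $\psi'(0+)\ge0$, so
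$$\Lambda_\infty=\int_{(0,c)}(c-p)\,\mu(dp).$$
Tracking each event separately pays for the sum of the curvatures, whereas pooled tracking pays only for their upper envelope.

## IV. Wireless Networks

This section considers single-hop networks with time sharing, arbitrary exogenous arrivals $A_i(t)\in[0,B]$, and $W\ge3$. There is no background service.

### A. Gaussian Channels

In each slot, the adversary chooses gains $\gamma_i\in[0,1]$. Powers and noise variances equal one, and $B=\log2$. We compare three rate regions.

- **Multiple access:** all $b\ge0$ with $\sum_{i\in S}b_i\le\log(1+\sum_{i\in S}\gamma_i)$ for every set $S$ of users.
- **Broadcast:** the superposition-coding region. By [16], its largest weighted sum rate for weights $p\ge0$ is
$$\int_0^1\max_i\frac{p_i\gamma_i}{1+\gamma_i\zeta}\,d\zeta. \tag{3}$$
- **Time division:** the convex hull of $0$ and the vectors $\log(1+\gamma_i)\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector.

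The controller admits $a_i\in[0,A_i]$ and earns $\sum_iU_i(a_i)$. Each $U_i$ is concave, with slopes in a fixed interval $[\theta_0,\theta_1]\subset(0,\infty)$. Examples are throughput and the utility $\log(1+a_i)$ simulated in [1].

**Theorem 3.** Fix $N\ge2$ and let $T\ge2W$. Consider the event sequences for which some optimal solution of NUM is clearing. The smallest bound that a causal policy can guarantee simultaneously on the utility regret and on $\sum_iQ_i(T)$ is as follows.

| Channel | Optimal bound |
|---|---|
| Multiple access | $\Theta(W)$ |
| Broadcast | $\Theta\big(W\log(T/W)\big)$ |
| Time division | $\Theta\big(\sqrt{WT}\big)$ |

The constants depend only on $N$, $\theta_0$ and $\theta_1$, and those in the upper bounds are at most quadratic in $N$. Without admission control, the same orders hold for the total queue length on frame-constrained sequences.

*Proof.* We construct explicit covers, and we bound all covers from below along a line. See Appendix C. ∎

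All three networks have a continuum of events, so the difference between them is geometric. Multiple-access dual functions bend only where two prices are equal, whatever the gains. Time-division dual functions can have a kink at any price ratio. For broadcast, the curvature at price ratio $\rho<1$ is either zero or $d\rho/(\rho(1-\rho))$, and the gains only decide which. This measure diverges logarithmically.

### B. Conflict Graphs

Let the $N$ links be the vertices of a conflict graph $G$. In each slot, the adversary gives every link a rate from a finite set $\mathcal S\subset[0,B]$ that contains $0$ and a positive rate. The controller serves an independent set, or time-shares several. All arrivals are admitted and the utility is zero.

A *buffer vector* $M\in\mathbb R_+^N$ is *achievable* if some causal policy keeps $Q(kW)\le M$ for all $k$ and all frame-constrained sequences. Inside a frame, a queue can exceed this bound by at most $WB$.

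Call $d\in\mathbb R^N$ an *exchange vector* if:

- its support induces a connected bipartite subgraph of $G$ with at least two vertices;
- it is positive on one side of this subgraph and negative on the other;
- $|d_j|\in\mathcal S$ for every $j$.

Form a set $D$ by choosing one longest exchange vector from each class of parallel ones, and put
$$\beta_i=\sum_{d\in D}|d_i|.$$
For ON/OFF links, meaning $\mathcal S=\{0,1\}$, the number $\beta_i$ counts the connected induced bipartite subgraphs that contain $i$ and at least one other vertex.

**Theorem 4.**

(a) For every $G$, the vector $M_i=(W-1)\beta_i$ is achievable.

(b) If $G$ is chordal, every achievable vector satisfies $M_i\ge\lfloor W/3\rfloor\beta_i$ for all $i$.

(c) In an $m\times m$ input-queued switch with ON/OFF links and $m\ge2$, every achievable vector satisfies $M_i\ge\lfloor W/3\rfloor((m-1)!)^2$ for all $i$. Here $\beta_i\le11m((m-1)!)^2$.

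*Proof.* The exchange vectors generate a zonotope whose support function is a $0$-cover. For the lower bounds, we find a line of prices along which different exchange vectors create different kinks. See Appendix D. ∎

Since $W-1\le4\lfloor W/3\rfloor$, a single policy is within a factor of 4 of optimal for all links of a chordal graph at once. As long as the other links must have finite buffers, favoring one link gains at most this factor.

The theorem also shows when exponential dependence on $N$ can be avoided. A base station that serves one user at a time corresponds to a clique, where ON/OFF links give $\beta_i=N-1$. If one link instead conflicts with $N-1$ mutually compatible links, it has $\beta_i=2^{N-1}-1$. Against a frame-constrained adversary, polynomial bounds such as those of [3] therefore cannot extend to general interference, under any policy.

### C. Discussions

*1) Sliding windows.* In a $W$-constrained network of [1], some optimal solution of NUM has nonnegative total net service in every window of $W$ slots. Use the reference rule that maximizes utility in each frame subject to nonnegative total net service. Then $U^{\rm ref}$ is at least the optimal value of NUM. Also,
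$$Q_i^{\rm ref}(T)=\max_{0\le s\le T}\Big(-\sum_{t=s}^{T-1}x_i^{\rm ref}(t)\Big)\le WB,$$
because complete frames contribute nothing positive to this sum. By (2), our upper bounds hold in that model, with its own definition of regret, at an extra cost of $WB$ per queue.

*2) The $V_T$-constrained model.* The sequences used for Theorems 3 and 4 have an optimal solution of NUM whose total backlog never exceeds $NWB$. Those lower bounds thus apply to the $V_T$-constrained adversary of [1] with $V_T=NWB$.

*3) Limitations.* Algorithm 1 needs the frame boundaries, a cover and a solver for each frame. We make no claim about its running time. By Lemma 1, the exponential backlogs of Theorem 4 can be forced only over exponentially long horizons.

## V. Conclusions

For networks with time sharing and sufficient background traffic, the minimax performance against a frame-constrained adversary is determined within a factor of 4 by how cheaply one convex function can cover all the dual functions. In standard wireless models, the same tool separates multiple access, broadcast and time division, and it identifies interference patterns that require exponential buffers. A corresponding characterization for sliding windows or for $V_T$-constrained adversaries is not established here.

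## Appendix A: Proof of Theorem 1

### The game

Let $F_0(z)=c\cdot z^+$ for $z\in\mathbb R^N$. For $\omega\in\Omega'$, define recursively
$$G_{k,\omega}(z)=\max_{(y,v)\in K_\omega}\big(F_k(z+y)+v\big),$$
$$H_{k,\omega}(z)=\min_{(x,u)\in K_\omega}\big(G_{k,\omega}(z-x)-u\big),$$
$$F_{k+1}(z)=\sup_{\omega\in\Omega'}H_{k,\omega}(z^+).$$

By induction, each of these functions $f$ is finite and convex, and satisfies
$$0\le f(z+d)-f(z)\le c\cdot d\qquad\text{for }d\ge0.$$
Indeed, convexity is preserved by suprema, by partial minimization over the convex set $K_\omega$, and by composing a nondecreasing convex function with $z\mapsto z^+$. The same operations preserve the displayed inequalities.

Choosing $(y,v)=(x,u)$ gives the first inequality below, and monotonicity gives the second:
$$F_k\le H_{k,\omega}\le F_{k+1}. \tag{4}$$
Since $F_k(z)=F_k(z^+)\le F_k(0)+c\cdot z^+$, we also have
$$F_0\le F_k\le F_0+F_k(0). \tag{5}$$

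### The adversary

Fix a policy and any initial frames, leaving $k$ frames to be chosen. Let $q$ be the expected queue vector at that time. We claim that the remaining frames can be chosen so that their expected regret plus $c\cdot\mathbb EQ(T)$ is at least $wF_k(q/w)$, up to an arbitrarily small error. Regret is additive over frames, because clearing sequences can be optimized frame by frame.

The claim holds for $k=0$. With $k+1$ frames left, choose $\omega$ that nearly attains the supremum defining $F_{k+1}(q/w)$, and present it $w$ times. Let $(x,u)\in K_\omega$ be the expected average outcome of the policy in these slots. By causality, it does not depend on the rest of the frame.

Choose an extreme point $(y,v)$ that attains the maximum in $G_{k,\omega}(q/w-x)$, and complete the frame as in Definition 3. The expected regret in this frame is at least $w(v-u)$. The new expected queue vector satisfies $q'\ge q+w(y-x)$. Hence
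$$wF_k(q'/w)+w(v-u)\ge w\big(G_{k,\omega}(q/w-x)-u\big)\ge wH_{k,\omega}(q/w).$$
The claim follows by induction, and it gives
$$J^*(W,nW)\ge wF_n(0). \tag{6}$$

### The cover

Write $f^*(p)=\sup_z(p\cdot z-f(z))$, and let $\psi_k=F_k^*$ and $L=F_n(0)$. On $P$ we have $\psi_0=0$. By (4) and (5), $-L\le\psi_k\le0$ on $P$ for all $k\le n$.

Because $F_k(z)=F_k(z^+)$, the supremum defining $\psi_k(p)$ for $p\in P$ can be restricted to $z\ge0$. Thus $\psi_k$ is nondecreasing on $P$.

Substituting $z'=z-x$ in the definition of the conjugate gives $H_{k,\omega}^*=h_\omega+G_{k,\omega}^*$. Conjugating (4) therefore yields
$$\psi_{k+1}\le h_\omega+G_{k,\omega}^*\le\psi_k. \tag{7}$$
These conjugates are closed convex functions that are finite on the polytope $P$, so they are continuous on $P$ [17, Theorem 10.2].

Now set
$$\psi=\frac1n\sum_{k=0}^{n-1}\psi_k,\qquad g_\omega=\frac1n\sum_{k=0}^{n-1}G_{k,\omega}^*.$$
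Averaging (7) gives
$$\psi-\frac Ln\ \le\ \psi+\frac{\psi_n-\psi_0}{n}\ \le\ h_\omega+g_\omega\ \le\ \psi .$$
Hence $\psi$ is an $(L/n)$-cover of height at most $L$, and $\Lambda_n(\Omega')\le2L$. Together with (6), this proves the first bound.

For the second bound, we may assume by (6) that $L_\infty=\sup_kF_k(0)$ is finite. The functions $F_k$ then increase to a finite convex limit $F_\infty$. They have a common Lipschitz constant, so the convergence is locally uniform.

Define $G_{\infty,\omega}$ and $H_{\infty,\omega}$ from $F_\infty$ as above. Passing to the limit in (4) gives $H_{\infty,\omega}=F_\infty$. Thus $F_\infty^*=h_\omega+G_{\infty,\omega}^*$ for every $\omega\in\Omega'$. As before, $F_\infty^*$ is continuous and nondecreasing on $P$, with values in $[-L_\infty,0]$. It is therefore a $0$-cover of height at most $L_\infty$. ∎

## Appendix B: Proof of Theorem 2

Since $\psi$ is nondecreasing and $\psi(0)=0$, we have $\Phi(0)=0$. We also have $\Phi(z^+)=\Phi(z)$, because in either maximization one may set $p_i=0$ wherever $z_i\le0$.

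**Lemma 2.** For every $z\in\mathbb R^N$ and $\omega\in\Omega$, there is $(x,u)\in K_\omega$ such that
$$\Phi(z-x+y)+v-u\le\Phi(z)+\epsilon\qquad\text{for all }(y,v)\in K_\omega .$$

*Proof.* The maximum of the left-hand side over $(y,v)$ is
$$\max_{p\in P}\big(p\cdot(z-x)-u+h_\omega(p)-\psi(p)\big)\le\max_{p\in P}\big(p\cdot(z-x)-u-g_\omega(p)\big).$$
The last objective is continuous, concave in $p$ and affine in $(x,u)$. Both domains are compact and convex. By the minimax theorem, minimizing over $(x,u)$ gives
$$\max_{p\in P}\big(p\cdot z-h_\omega(p)-g_\omega(p)\big),$$
which is at most $\Phi(z)+\epsilon$ by (1). ∎

### Regret

Let $R_j$ be the sum of $v_j-u_j$ over all frames. Summing Lemma 2 over the frames shows that the final debts satisfy $\Phi(z_j)+R_j\le n\epsilon$. Therefore
$$p\cdot z_j+R_j\le\psi(p)+n\epsilon\qquad\text{for all }p\in P. \tag{8}$$
The last slot of a frame incurs no regret, so $U^{\rm ref}-U\le\sum_{j<W}R_j$.

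### Queue length

For the analysis, regard the update of $z_j$ as taking place in the $j$-th slot. We claim that at all times
$$Q\le Q^{\rm ref}+\sum_{j<W}z_j. \tag{9}$$
If this holds before a slot $j<W$, then
$$Q-x_j\le[Q^{\rm ref}-y_j]^++[z_j-x_j+y_j]^++\sum_{l\ne j}z_l .$$
The right-hand side is nonnegative, so it also bounds the new queue vector. In the last slot, both systems have the same net service, which preserves (9).

Summing (8) over $j$ and using (9) proves (2). The default reference rule has $Q^{\rm ref}(T)=0$, so taking $p=c$ and the infimum over covers gives $J^*\le(W-1)\Lambda_n$.

### Networks without time sharing

Run Algorithm 1 virtually, and keep one more debt vector $z$, initially zero. Let $\kappa=N+2$. In each slot, let $(y,v)$ be the virtual outcome, and let $o\in K_\omega$ be the point that Lemma 2 provides at $z/\kappa$.

By Carathéodory's theorem, $o$ is a convex combination of $\kappa$ actual outcomes, one of which has weight at least $1/\kappa$. Call this outcome $(x,u)$. Then
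$$o=\tfrac1\kappa(x,u)+\big(1-\tfrac1\kappa\big)o'\qquad\text{for some }o'\in K_\omega .$$
Play $(x,u)$ and update $z\leftarrow[z-x+y]^+$. Applying Lemma 2 with the comparison point $\frac1\kappa(y,v)+(1-\frac1\kappa)o'$ gives
$$\kappa\,\Phi\Big(\frac{z-x+y}{\kappa}\Big)+v-u\le\kappa\,\Phi\Big(\frac z\kappa\Big)+\kappa\epsilon .$$
The arguments for (8) and (9), with the virtual system as reference, bound the additional cost by $\kappa(\psi(p)+T\epsilon)$. ∎

## Appendix C: Proof of Theorem 3

We begin with one tool for constructing covers and one for bounding their heights. The first is a form of the classical edge criterion for summands of polytopes [15]. Write $d^-=(-d)^+$.

**Lemma 3.** Let $D$ be a finite set of pairwise nonparallel nonzero vectors, and let $h(p)=\max_{x\in X}p\cdot x$ for a finite set $X$. Suppose that the following hold whenever all coordinates of $p$ are positive.

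- If $p$ is orthogonal to no vector of $D$, the maximizer is unique.
- If $p$ is orthogonal to exactly one $d\in D$, any two maximizers differ by $\lambda d$ with $|\lambda|\le1$.

Then $\psi_D-h$ is convex on $\mathbb R_+^N$, where $\psi_D(p)=\sum_{d\in D}\max\{p\cdot d^+,p\cdot d^-\}$.

*Proof.* A generic segment in the open orthant, with direction $\nu$, crosses the hyperplanes $d^\perp$ one at a time. Both functions are linear between crossings. At a crossing, the slope of $\psi_D$ increases by $|d\cdot\nu|$, and that of $h$ increases by at most this amount. So $\psi_D-h$ is convex on generic segments, and by continuity on all segments. ∎

For a function $f$ on an interval $I$, let $\Delta_If$ be its chord slope on the right half of $I$ minus its chord slope on the left half.

**Lemma 4.** Fix all prices except $p_i=s$. Let $I_1,\dots,I_\ell\subset[0,\bar s]$ be intervals with disjoint interiors, where $\bar s<c_i$. Every $\epsilon$-cover of a set containing $\omega_1,\dots,\omega_\ell$ has height at least
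$$(c_i-\bar s)\sum_{k=1}^\ell\Big(\Delta_{I_k}h_{\omega_k}-\frac{4\epsilon}{|I_k|}\Big).$$

*Proof.* By (1), $\psi=h_{\omega_k}+g_{\omega_k}+r$ with $0\le r\le\epsilon$. Hence
$$\Delta_{I_k}\psi\ge\Delta_{I_k}h_{\omega_k}-4\epsilon/|I_k|.$$
Along the line, the slopes of $\psi$ are nonnegative and nondecreasing. Its slope on $[\bar s,c_i]$ is therefore at least $\sum_k\Delta_{I_k}\psi$. By monotonicity, the height is at least the increase of $\psi$ over this last interval. ∎

We first consider the networks without admission control, with zero utility and $c=\mathbf 1$. We drop the linear term that arrivals contribute to $h_\omega$.

### Upper bounds

*Time division.* Lemma 1 gives $\Lambda_n\le NB\sqrt n$.

*Multiple access.* The rate region is a polymatroid, so for any chain of sets there is a point at which all their constraints are tight [18]. Sort the prices in decreasing order, put $p_{(N+1)}=0$, and let $S_k$ contain the first $k$ users. Then
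$$p\cdot b=\sum_{k=1}^N\big(p_{(k)}-p_{(k+1)}\big)\sum_{i\in S_k}b_i .$$
Every maximizer thus makes the constraint of $S_k$ tight whenever $p_{(k)}>p_{(k+1)}$.

Distinct positive prices determine $b$ uniquely. A single tie $p_i=p_j$ determines $b_i+b_j$ and all other coordinates. Since $0\le b_i\le B$, Lemma 3 applies with $D=\{B(\mathbf e_i-\mathbf e_j):i<j\}$. It gives $\Lambda_n\le B\binom N2$.

*Broadcast.* Let $\delta=1/n$, and round each gain up to the grid $\{\delta,2\delta,\dots,1\}$. On $P$, this increases (3) by an amount between $0$ and $\delta$. A $0$-cover of the grid events is therefore a $\delta$-cover of all events.

Put $r_i(\zeta)=\gamma_i/(1+\gamma_i\zeta)$ and
$$h_{ij}(p)=\int_0^1\max\{p_ir_i(\zeta),p_jr_j(\zeta)\}\,d\zeta .$$
For real numbers $t_1,\dots,t_N$, let $\Sigma_k$ be the sum of the $k$ largest, which is a convex function of them. Then
$$\sum_{i<j}\max\{t_i,t_j\}-\max_it_i=\Sigma_2+\dots+\Sigma_{N-1}.$$
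Taking $t_i=p_ir_i(\zeta)$ and integrating shows that $\sum_{i<j}h_{ij}-h_\omega$ is convex. It thus suffices to cover each pair of users.

If $\gamma_i=\gamma_j$, then $h_{ij}=\log(1+\gamma_i)\max\{p_i,p_j\}$. If $\gamma_i>\gamma_j>0$, substitute
$$\rho=\frac{r_j(\zeta)}{r_i(\zeta)}=\frac{1/\gamma_i+\zeta}{1/\gamma_j+\zeta},\qquad \frac{d\rho}{d\zeta}=r_i\,\rho(1-\rho).$$
This yields
$$h_{ij}(p)=\int_{\rho_0}^{\rho_1}\frac{\max\{p_i,\rho p_j\}}{\rho(1-\rho)}\,d\rho,\qquad \rho_0=\frac{\gamma_j}{\gamma_i},\qquad 1-\rho_1=\frac{\gamma_i-\gamma_j}{\gamma_i(1+\gamma_j)} . \tag{10}$$
The gains now appear only in the limits of integration. On the grid, $[\rho_0,\rho_1]\subset[\delta,1-\delta/2]$. Consequently,
$$\psi(p)=B\sum_{i<j}\max\{p_i,p_j\}+\sum_{i\ne j}\int_\delta^{1-\delta/2}\frac{\max\{p_i,\rho p_j\}}{\rho(1-\rho)}\,d\rho$$
is a $0$-cover of the grid events. Each integral is at most $\log(2n^2)$ at $p=\mathbf 1$, so $\Lambda_n\le N^2\log(3n^2)$.

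### Lower bounds

Let $\Omega'$ consist of the events in which users 1 and 2 each receive $B$ arrivals, while all other users have zero arrivals and zero gain. These events are $w$-concealing for $w=\lfloor W/3\rfloor$. Given a net service vector $y$, we have $-y_1,-y_2\in[0,B]$. Complete the frame, without further arrivals, as follows:

- for $w$ slots, only user 1 is connected, at rate $-y_1$;
- for $w$ slots, only user 2 is connected, at rate $-y_2$;
- in any remaining slots, all gains are zero.

We apply Lemma 4 with $p_1=s$ and $p_2=1/2$.

*Multiple access.* With $\gamma_1=\gamma_2=1$, the slope jumps by $\log(4/3)$ at $s=1/2$. The interval $[1/4,3/4]$ gives height at least $\frac14\log(4/3)-2\epsilon$. Hence $\Lambda_n(\Omega')\ge\frac14\log(4/3)$ for $n\ge2$.

*Broadcast.* For $k=1,\dots,\ell$, take $\gamma_1=1$ and $\gamma_2=1-2^{-k}$. The range of integration in (10) contains $[1-2^{-k},\,1-\frac23\,2^{-k}]$. Let $I_k$ be the image of this interval under $s=\rho/2$.

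These intervals are disjoint subsets of $[0,1/2]$, and $|I_k|=2^{-k}/6$. On $I_k$, the second derivative of the dual function in $s$ is $2/(\rho(1-\rho))\ge2^{k+1}$. Thus $\Delta_{I_k}h_{\omega_k}\ge1/6$, and the height is at least $\ell/12-24\cdot2^\ell\epsilon$. For $n\ge48$, this gives
$$\Lambda_n(\Omega')\ge\tfrac1{12}\lfloor\log_2(n/24)\rfloor .$$

*Time division.* For $k=1,\dots,\ell$, give user 1 the rate $B$ and user 2 the rate $B(2k-1)/(2\ell)$. The slope jumps by $B$ at the midpoint of $I_k=[\frac{k-1}{2\ell},\frac k{2\ell}]$. The height is therefore at least $\ell B/2-4\ell^2\epsilon$. For $n\ge4$, this gives
$$\Lambda_n(\Omega')\ge\tfrac B2\lfloor\sqrt n/2\rfloor .$$

Small values of $n$ are covered by the inequality $\Lambda_n(\Omega')\ge\Lambda_{48}(\Omega')/48$. Theorems 1 and 2 now prove the three orders without admission control.

### Admission control

Admission control adds the term
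$$\eta_{i,A}(p_i)=\max_{0\le a\le A}\big(U_i(a)-p_ia\big)$$
to the dual function for each user, with $A=A_i$. By concavity of $U_i$,
$$\eta_{i,B}(p_i)-\eta_{i,A}(p_i)=\max_{A\le a\le B}\big(U_i(a)-U_i(A)-p_i(a-A)\big),$$
which is convex in $p_i$.

Let $\theta=\theta_1+1$, and let $\psi$ be one of the $\epsilon$-covers constructed above. Since the service part of the dual function is positively homogeneous,
$$\theta\psi(p/\theta)+\sum_i\big(\eta_{i,B}(p_i)+Bp_i\big)$$
is a $\theta\epsilon$-cover for the weights $c=\theta\mathbf 1$. Its height is at most $\theta\big(\psi(\mathbf 1)-\psi(0)+NB\big)$. Theorem 2 therefore bounds $\mathcal R_T+\theta\sum_iQ_i(T)$ by the claimed order.

Removing the last $Q_i(T)$ admitted units of each user gives a feasible solution of NUM. Hence $\mathcal R_T\ge-\theta_1\sum_iQ_i(T)$. It follows that $\mathcal R_T$ and $\sum_iQ_i(T)$ are each at most $\mathcal R_T+\theta\sum_iQ_i(T)$, which proves the upper bounds.

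For the lower bounds, let $\pi'$ use the same service vectors as a given policy $\pi$, but admit everything. On the sequences constructed above, the oracle admits everything and clears each frame. If $\pi$ rejects a total amount $Y$, then
$$\mathcal R^\pi_T\ge\theta_0Y,\qquad \sum_iQ_i^{\pi'}(T)\le\sum_iQ_i^\pi(T)+Y.$$
Thus $\mathcal R_T^\pi+\theta_0\sum_iQ_i^\pi(T)\ge\theta_0\sum_iQ_i^{\pi'}(T)$, and the lower bounds for $\pi'$ apply. ∎

## Appendix D: Proof of Theorem 4

### Part (a)

Let all prices be positive, and let $b$ and $b'$ be maximum-weight service vectors of independent sets. Split the symmetric difference of their supports into connected components of $G$.

On any one component, $b$ and $b'$ can be swapped without losing feasibility. Since both are optimal, the restriction of $b-b'$ to each component is orthogonal to $p$. Each component therefore has at least two vertices, and each restriction is an exchange vector. Different components give nonparallel vectors.

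The hypotheses of Lemma 3 follow, so $\psi_D$ is a $0$-cover for $c=\mathbf 1$. Algorithm 1 with this cover does not depend on $T$. Taking $p=\mathbf e_i$ in (2) gives
$$Q_i(kW)\le(W-1)\psi_D(\mathbf e_i)=(W-1)\beta_i\qquad\text{for every }k.$$

### A common lower bound

For $d\in D$, let $\omega_d$ be the event in which each link $j$ has rate $|d_j|$ and receives $|d_j|$ arrivals. This event is $w$-concealing for $w=\lfloor W/3\rfloor$. Indeed, an extreme outcome serves an independent set $I$, and the links of $\operatorname{supp}d\setminus I$ split into two independent sets. Connect these two sets in turn, for $w$ slots each, at the rates $|d_j|$. Set all other rates and all arrivals to zero in the rest of the frame.

Fix a link $i$ and a nonempty set $D'\subseteq\{d\in D:d_i\ne0\}$. Suppose that the other prices can be fixed at some $\xi\in(0,1]^{N-1}$ so that the following holds.

> **(K)** For each $d\in D'$, the slope of $s\mapsto h_{\omega_d}(s,\xi)$ jumps by $|d_i|$ at some point $s_d>0$, and the points $s_d$ are distinct.

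Take the weights $c_i=1$ and $c_j=\delta$ for $j\ne i$, with $\delta$ small. By homogeneity, on the line where the other prices equal $\delta\xi$, the same jumps occur at the points $\delta s_d$. Apply Lemma 4 with $\epsilon=0$ to short intervals centered at these points. By Theorem 1, every achievable $M$ satisfies
$$M_i+\delta\sum_{j\ne i}M_j\ \ge\ \sup_nJ^*(W,nW)\ \ge\ w\big(1-O(\delta)\big)\sum_{d\in D'}|d_i| .$$
Letting $\delta\to0$ gives
$$M_i\ge w\sum_{d\in D'}|d_i|. \tag{11}$$

Orient each $d\in D'$ so that $d_i>0$. In both cases below, the jump occurs where the two sides of $d$ have equal weight, namely at
$$s_d=-\sum_{j\ne i}\xi_jd_j/d_i .$$
Nonparallel vectors give different linear functions of $\xi$. The points $s_d$ are therefore distinct for generic $\xi$ in any open set.

### Part (b)

We may assume that $\beta_i>0$. Let $D'$ contain all $d\in D$ with $d_i\ne0$.

A chordal graph with at least two vertices has at least two vertices whose neighborhoods are cliques [19]. Repeatedly delete such a vertex other than $i$, and then reverse the order of deletion. This produces an ordering that starts at $i$, in which the earlier neighbors of every vertex form a clique.

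For $d\in D'$, the support of $d$ induces a connected graph that is both chordal and bipartite, hence a tree. Each vertex has at most one earlier neighbor in this tree, since the tree has no triangle. Counting edges shows that each vertex other than $i$ has exactly one. That neighbor is its parent when the tree is rooted at $i$.

Let $r_{\min}$ be the least positive rate. Choose $\xi$ generically in the nonempty open set where
$$r_{\min}\,\xi_j>B\sum_{l\text{ after }j}\xi_l\qquad\text{for all }j\ne i .$$
Once we decide whether to serve $i$, the best independent set in the tree is then found greedily in our ordering. A vertex is served exactly when its parent is not, so the two candidates are the two sides of the tree.

The slope therefore jumps by $d_i$ at $s_d$. Moreover, $s_d>0$, because the earliest tree vertex after $i$ is a child of $i$ and outweighs all later vertices. Thus (K) holds, and (11) proves (b).

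### Part (c)

The links are the edges of $K_{m,m}$, and the schedules are the matchings. Exchange vectors correspond to cycles and to paths with at least two edges. Let $D'$ correspond to the $((m-1)!)^2$ Hamiltonian cycles through the edge $i$.

When all prices are sufficiently close to $1$, a maximum-weight matching in such a cycle is one of its two perfect matchings. For $\xi$ close to $\mathbf 1$, each $s_d$ is close to $1$. Hence (K) holds for generic $\xi$ near $\mathbf 1$, and (11) gives the lower bound.

To bound $\beta_i$, write $(m)_k=m!/(m-k)!$. The graph $K_{m,m}$ contains:

- $(m)_k^2$ paths on $2k$ vertices;
- $(m)_{k+1}(m)_k\le(m)_{k+1}^2$ paths on $2k+1$ vertices, for $k\ge1$;
- $(m)_k^2/(2k)$ cycles of length $2k$, for $k\ge2$.

Every path has fewer than $2m$ edges, and
$$\sum_k(m)_k^2\le(m!)^2\sum_{j\ge0}(j!)^{-2}<2.28\,(m!)^2.$$
By symmetry among the $m^2$ edges, $m^2\beta_i\le2.28\,(4m+1)(m!)^2$. For $m\ge2$, this gives $\beta_i\le11m((m-1)!)^2$. ∎
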